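# Near-Optimal Knapsack Selection for the Bicriteria Multiple Knapsack Problem with Assignment Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bicriteria multiple knapsack problem with assignment restrictions asks for an assignment of a target weight that utilizes little capacity. It combines two tasks, selecting the knapsacks and packing them. We determine the approximability of the first task up to an additive 1. For every fixed $\epsilon\in(0,1)$ and $\beta>\max\{1,1/(e\epsilon)\}$, a polynomial time algorithm lists sets of knapsacks, each within $\beta$ times a given capacity budget. If the target is attainable within the budget, one of these sets can hold a $1-\epsilon$ fraction of it. Unless P=NP, no factor below $1/(e\epsilon)-1$ is possible, even when capacities are equal and optimal packings are easy to compute. This is exponentially larger than the set cover bound $\ln(1/\epsilon)$.

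Assuming P≠NP, the threshold is exactly $\max\{1,1/(e\epsilon)\}$ if knapsacks may also have individual color limits. It is $\Theta(1+\ln(1/\epsilon)+1/(k\epsilon))$ if no item fills more than $1/k$ of a knapsack. Finally, any $\rho$-approximation for maximizing assigned weight alone yields an $(\alpha,\max\{1,\alpha/(1-\alpha)\})$-approximation for the bicriteria problem, for every $\alpha<\rho$.

**Keywords:** multiple knapsack, bicriteria approximation, hardness of approximation.

## 1 Introduction

We consider the *Multiple Knapsack Problem with Assignment Restrictions* (MKAR) of Dawande, Kalagnanam, Keskinocak, Ravi and Salman [DKKRS98]. An instance has a set $N$ of $n$ items with weights $w_j>0$ and a set $M$ of knapsacks with capacities $c_i>0$. Knapsack $i$ accepts only the items of a set $B_i\subseteq N$, which are *admissible* to it. An *assignment* consists of disjoint sets $S_i\subseteq B_i$, where $S_i$ weighs at most $c_i$. The goal is to maximize the assigned weight.

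The problem arose in matching orders to surplus steel inventory, where the amount of inventory consumed also matters. The *utilized capacity* of an assignment is $\sum_{i:S_i\ne\emptyset}c_i$. The bicriteria problem (BMKAR) minimizes it subject to assigning weight at least $T$. Dawande et al. present algorithms with weight and capacity ratios $(1/3,2)$ and $(1/2,3)$. They also give a logarithmic lower bound from set cover for meeting $T$ exactly, and they ask for better ratios.

For weight alone, the ratio has since been raised to $1-1/e$ [NBY06], [FGMS11] and slightly beyond [FV06]. Configuration LP rounding has also been applied with a budget on the knapsacks [JS22]. These methods select and pack at the same time. They therefore do not tell us which knapsacks to take if we want 99% of the target and can afford an exact packing computation afterwards.

If items may be split, the weight that a set of knapsacks can hold is submodular. The greedy method for covering with hard capacities [W82], [CN06] then reaches $(1-\epsilon)T$ with capacity ratio $1+\ln(1/\epsilon)$. Logarithmic ratios are also known for indivisible items when knapsacks may overflow [KLS10], [LK11]. We show that with indivisible items and no overflow, the answer is $1/(e\epsilon)$ up to an additive 1.

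Sections 1.1 and 1.2 give definitions and results. Section 2 contains the lower bounds and Section 3 the selection algorithms. Section 4 derives bicriteria approximations, and Section 5 lists open questions. The proofs are in the Appendix.

### 1.1 Preliminaries

All data are rational, and $w_j\le c_i$ whenever $j\in B_i$. We write $w(S)$ and $c(H)$ for total weight and total capacity. For $H\subseteq M$, let $v(H)$ be the largest weight of an assignment that uses only knapsacks in $H$. A pair $(T,C)$ with $T>0$ is *feasible* if $v(O)\ge T$ for some $O$ with $c(O)\le C$.

Performance ratios are fixed rational constants, with $0<\alpha<1$ and $\beta\ge1$. All algorithms run in deterministic polynomial time. Given an attainable target $T$, an *$(\alpha,\beta)$-approximation* returns an assignment of weight at least $\alpha T$. Its utilized capacity is at most $\beta$ times the minimum needed for weight $T$.

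**Definition 1.1** *An $(\alpha,\beta)$-selection algorithm receives an instance and a pair $(T,C)$. It outputs a list of sets $H\subseteq M$, each with $c(H)\le\beta C$. If $(T,C)$ is feasible, at least one listed set has $v(H)\ge\alpha T$. The selection threshold at $\alpha$ is the infimum of the $\beta\ge 1$ for which such an algorithm exists.*

Every $(\alpha,\beta)$-approximation gives an $(\alpha,\beta)$-selection algorithm.

We use two generalizations. In MKAR *with color limits*, every item has a color, and every knapsack has its own bound on the number of colors it may contain. Color constraints come from the same steel application [DK98], and individual bounds are studied in [ST01].

In a *separable assignment problem* [FGMS11], knapsack $i$ has a downward closed family $\mathcal F_i$ of allowed item sets, profits $p_{ij}\ge0$, and an arbitrary cost $c_i>0$. Profit and cost take the place of weight and capacity in the definitions above. We always assume a polynomial time approximation scheme (PTAS) for maximizing a nonnegative linear function over $\mathcal F_i$. Dynamic programming over rounded profits provides one for MKAR, with or without color limits, and for the generalized assignment problem.

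### 1.2 Summary of Results

Let $\alpha=1-\epsilon$. We prove the following bounds on the selection threshold. The lower bounds assume P≠NP.

| Instances | Lower bound | Upper bound |
|---|---|---|
| MKAR | $\max\{1,\ \ln\frac1\epsilon,\ \frac1{e\epsilon}-1\}$ | $\max\{1,\frac1{e\epsilon}\}$ |
| MKAR with color limits | $\max\{1,\frac1{e\epsilon}\}$ | $\max\{1,\frac1{e\epsilon}\}$ |
| MKAR with $w_j\le c_i/k$ for $j\in B_i$, integer $k\ge2$ | $\max\{1,\ \ln\frac1\epsilon,\ \frac1k(\frac1{e\epsilon}-1)\}$ | $1+\ln\frac1\epsilon+\frac{1}{(k-1)\epsilon}$ |

For 99% of the target, the threshold for MKAR lies between 35.7 and 36.8, whereas set cover gives a lower bound of only 4.6. The upper bound $\max\{1,1/(e\epsilon)\}$ holds for every separable assignment problem. It does not require the algorithm to find the packing whose existence it guarantees. We know of no earlier constant upper bound for $\alpha$ close to 1.

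The same method makes any packing algorithm economical in capacity. A $\rho$-approximation for MKAR yields an $(\alpha,\max\{1,\alpha/(1-\alpha)\})$-approximation for BMKAR for every $\alpha<\rho$. Thus requiring a constant capacity ratio does not lower the supremum of the attainable weight ratios. We do not determine that supremum.

## 2 Complexity

The following theorem isolates the difficulty of selection, since packing is easy on the instances it uses.

**Theorem 1** *Fix $\beta\ge1$, an integer $k\ge1$ and $\eta>0$. Let $T$ be the total item weight. It is NP-hard to distinguish instances where $(T,C)$ is feasible from instances where every assignment of utilized capacity at most $\beta C$ has weight at most $(1-\lambda+\eta)T$, in each of these cases:*

*(a) $\lambda=e^{-\beta}$, for MKAR with all capacities $k$ and all weights at most 1;*

*(b) $\lambda=\dfrac1{e(k\beta+1)}$, for MKAR with all capacities $k$ and all weights at most 1;*

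*(c) $\lambda=\dfrac1{e\beta}$, for MKAR with color limits and equal capacities.*

*The instances have at most two item weights. A maximum weight assignment for them can be found in polynomial time, even after deleting any items and knapsacks.*

Part (a) is the maximum coverage bound of Feige [F98], whose partition systems we use in all three parts. Parts (b) and (c) are new.

To obtain (b), we arrange the items into gadgets of about $\beta$ blocks each. Every block has its own knapsack, but one additional large item must occupy one of these knapsacks. The displaced block has to be covered from outside. An optimal solution concentrates its outside capacity on the displaced blocks. A reduction from Label Cover forces an efficient algorithm to spread this capacity evenly over all blocks, which cancels its $\beta$-fold advantage. Large items that switch off a knapsack have been used in other allocation reductions, for example in [CG10].

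## 3 Selecting Knapsacks under Assignment Restrictions

We first give a greedy algorithm for small items. We then treat arbitrary items by LP rounding.

### 3.1 A Greedy Approach for Small Items

Suppose that $w_j\le c_i/k$ for all $j\in B_i$, where $k\ge2$. Put $\kappa=1-1/k$. Let $F(H)$ be the largest weight that can be assigned *fractionally* to $H$ when each capacity is reduced to $\kappa c_i$. This is the flow relaxation of [DKKRS98] with some capacity held back, an idea also used in [KSSS19]. The function $F$ is monotone and submodular [M74]. The reserve allows lossless rounding [ST93], so $F(H)\le v(H)$.

The value $F(H)$ may never exceed $\kappa T$. Nevertheless, its *increments* bound the distance between $v(H)$ and the full target.

**Lemma 2** *If $v(O)\ge T$, then every $H\subseteq M$ satisfies*
$$F(H\cup O)-F(H)\ \ge\ \kappa\,\bigl(T-v(H)\bigr).$$

We may therefore stop as soon as $F$ grows slowly.

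**Algorithm Flow Greedy:**

(1) Discard all knapsacks with $c_i>C$. Set $H=\emptyset$.

(2) If $F(H)\ge(1-\epsilon)T$, or no knapsack is left, go to (5).

(3) Find $i\notin H$ maximizing $(F(H\cup\{i\})-F(H))/c_i$.

(4) If this ratio is at least $\kappa\epsilon T/C$, add $i$ to $H$ and go to (2).

(5) Output $H$ if $c(H)\le\beta C$, and $\emptyset$ otherwise.

**Theorem 3** *If $w_j\le c_i/k$ for all $j\in B_i$, where $k\ge2$, then Flow Greedy is a $(1-\epsilon,\beta)$-selection algorithm for every*
$$\beta\ \ge\ 1+\ln\frac1\epsilon+\frac{1-\epsilon}{(k-1)\epsilon}.$$
*Its list consists of one set.*

### 3.2 LP Rounding: A $1/(e\epsilon)$ Selection Algorithm

We work with a separable assignment problem. Fix $\beta\ge1$ and $\rho\in(0,1]$. The parameter $\rho$ is the quality of the packing method to be applied afterwards, so selection alone corresponds to $\rho=1$. Define
$$\omega(\rho,\beta)=1-\max_{0\le\delta\le1}\,(1-\rho+\rho\delta)\,e^{-\beta\delta}.$$
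In particular, $\omega(1,\beta)=1-1/(e\beta)$.

The algorithm fills some knapsacks itself and reserves others without deciding their contents.

**Definition 3.1** *A plan consists of a set $R$ of reserved knapsacks and sets $S_i\in\mathcal F_i$ for $i\notin R$, which may overlap. Its knapsacks are $R\cup\{i:S_i\neq\emptyset\}$, and its cost is their total cost. Let $\pi_j=\max\{p_{ij}:j\in S_i\}$, with $\pi_j=0$ if no $S_i$ contains $j$. The score of the plan is the affine function*
$$\Phi(x)=\sum_{j\in N}\pi_j+\rho\sum_{i\in R}\sum_{j\in N}(p_{ij}-\pi_j)^+x_{ij}.$$
*Its residual instance has the knapsacks $R$ and the profits $(p_{ij}-\pi_j)^+$.*

Here $t^+=\max\{t,0\}$. For MKAR, the residual instance consists of the reserved knapsacks and the items outside all $S_i$.

**Lemma 4** *Let $x^*$ be the 0-1 vector of any assignment. A plan and a $\rho$-approximate solution of its residual instance give an assignment of profit at least $\Phi(x^*)$ that uses only the knapsacks of the plan.*

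We thus seek a plan that scores well at an unknown optimum. Let $\xi>0$ be a small constant with $1/\xi\ge 2$ an integer. For a set $G$ of at most $1/\xi$ knapsacks, consider the following system LP($G$). The variable $y_i$ indicates that knapsack $i$ is used.
$$\begin{aligned}
&\sum_{i,j}p_{ij}x_{ij}\ge T,\qquad \sum_i c_iy_i\le C,\\
&\sum_i x_{ij}\le1 &&j\in N,\\
&0\le x_{ij}\le y_i\le1 &&i\in M,\ j\in N,\\
&x_{ij}=0&&\{j\}\notin\mathcal F_i,\\
&y_i=1&&i\in G,\\
&\sum_jp_{ij}x_{ij}\le\xi Ty_i&&i\notin G.
\end{aligned}$$

The packing constraints are supplied by a standard decomposition argument [CV02], [FGMS11].

**Lemma 5** *Let $z\in[0,1]^N$, with $z_j=0$ whenever $\{j\}\notin\mathcal F_i$. In polynomial time we can find one of the following:*

*(i) a vector $q\in[0,1]^N$ of integer multiples of $\xi/(2n)$ with $q\cdot z>1$ and $q(S)\le1$ for all $S\in\mathcal F_i$;*

*(ii) an explicit distribution on $\mathcal F_i$ that contains each item $j$ with probability $(1-\xi)z_j$.*

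Write $x_i=(x_{ij})_{j\in N}$. To round a point $(x,y)$, we reserve the knapsacks with $y_i\ge1/\beta$ and fill each of the others with probability $\beta y_i$.

**Lemma 6** *Let $(x,y)$ satisfy LP($G$). Suppose that Lemma 5 gives outcome (ii) for $x_i/y_i$ whenever $y_i>0$. Then we can find in polynomial time a plan of cost at most $\beta C$ with*
$$\Phi(x)\ge(\omega(\rho,\beta)-2\xi)\,T.$$
*We can also find a plan with $R=\emptyset$, cost at most $C$, and $\Phi(x)\ge(1-1/e-2\xi)T$.*

A good score at a fractional point does not certify a good packing. However, if the plan scores badly at the optimum, its score separates the fractional point from the optimum. This suggests the round-or-cut method [CFLP00], [ASS17]. We cannot test whether a plan is good, so we record every plan and always cut.

**Algorithm Reserve and Cut:**

Choose $\xi$ with $\alpha<\omega(\rho,\beta)-2\xi$. For each $G$ with $|G|\le1/\xi$, run the ellipsoid method, answering a query $(x,y)$ as follows.

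(1) If a constraint of LP($G$) is violated, return it.

(2) Apply Lemma 5 to each $x_i/y_i$ with $y_i>0$. If outcome (i) occurs, return the inequality $q\cdot x_i\le y_i$.

(3) Otherwise compute the first plan of Lemma 6, add it to the list, and return the inequality $\Phi(x)\le\alpha T$.

**Theorem 7** *Let $\alpha<\omega(\rho,\beta)$. For any separable assignment problem with a single-knapsack PTAS, Reserve and Cut lists plans of cost at most $\beta C$ in polynomial time. If $(T,C)$ is feasible, then $\Phi(x^*)>\alpha T$ for some listed plan and some assignment $x^*$.*

*In particular, there is an $(\alpha,\beta)$-selection algorithm whenever $\alpha<1-1/(e\beta)$.*

For MKAR with all capacities at most $\xi T$, the list can be replaced by a single random set $H$. It always has $c(H)\le\beta C$, and $\mathbb E\,v(H)\ge\alpha T$ if $(T,C)$ is feasible. This is shown at the end of the proof.

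**Corollary 8** *Assume P≠NP. At $\alpha=1-\epsilon$, the selection thresholds satisfy the bounds of Section 1.2. For every integer $k\ge1$, the threshold for MKAR with $w_j\le c_i/k$ for $j\in B_i$ is $\Theta(1+\ln(1/\epsilon)+1/(k\epsilon))$, with absolute constants.*

## 4 The Bicriteria Problem

To obtain an actual assignment, we apply a packing algorithm to the residual instance of each listed plan. Call a class of MKAR instances, with or without color limits, *hereditary* if it is closed under deleting items and knapsacks. For general separable assignment problems, we also require closure under lowering profits.

**Theorem 9** *Suppose that a hereditary class has a $\rho$-approximation for maximizing assigned weight (or profit). Then its bicriteria problem has an $(\alpha,\beta)$-approximation whenever $\alpha<\omega(\rho,\beta)$.*

**Corollary 10** *For a hereditary class, the following hold.*

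*(i) A $\rho$-approximation gives an $(\alpha,\max\{1,\alpha/(1-\alpha)\})$-approximation for every $\alpha<\rho$.*

*(ii) A PTAS gives an $(\alpha,\beta)$-approximation for every $\alpha<1-1/(e\beta)$.*

*(iii) Conversely, an $(\alpha,\beta)$-approximation gives a $\rho$-approximation for every $\rho<\alpha$.*

Unless P=NP, Theorem 1(c) shows that the bound in (ii) cannot be raised. By Theorem 1(b), it cannot be raised above $1-1/(e(\beta+1))$ even for classes of plain MKAR instances.

For weight ratios below $1-1/e$, no extra capacity is needed. We record this for completeness, as it follows from the known techniques of [NBY06], [FGMS11], [AS04] and [F98].

**Theorem 11** *BMKAR has an $(\alpha,1)$-approximation for every $\alpha<1-1/e$. Unless P=NP, it has none for $\alpha>1-1/e$.*

## 5 Conclusions

Assuming P≠NP, the capacity factor needed to select knapsacks for a $1-\epsilon$ fraction of the target is $1/(e\epsilon)$, up to an additive 1. For small items it has a logarithmic term due to covering and a term of order $1/(k\epsilon)$ due to indivisibility. Any future improvement in the ratio for MKAR carries over to BMKAR with a constant capacity ratio.

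Two gaps remain. The first is the additive 1 for selection without color limits. The second concerns actual assignments on general instances, when $\alpha$ lies between $1-1/e$ and the unknown approximation threshold of MKAR. There we show only that the best capacity ratio lies between $\ln(1/(1-\alpha))$ and $\alpha/(1-\alpha)$.

## 6 Appendix

**Proof of Theorem 1** We reduce from the following problem.

*Gap Label Cover with soundness $s$*

INSTANCE: A biregular bipartite graph $(X,Y,E)$, alphabets $\Lambda$ and $\Sigma$, and a map $f_{xy}:\Lambda\to\Sigma$ for each edge $xy$. Labels $\ell_x\in\Lambda$ and $\sigma_y\in\Sigma$ satisfy the edge if $f_{xy}(\ell_x)=\sigma_y$.

QUESTION: Can all edges be satisfied, or does every labeling satisfy at most an $s$ fraction of them?

For every fixed $s>0$ this is NP-hard, with alphabet sizes and degrees depending only on $s$ [ALMSS98], [R98], [F98].

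*Parameters.* Fix integers $1\le r\le K$ and a rational $\gamma\in(0,1]$, to be chosen at the end. Put $\delta=r/K$ and $\beta'=(1+\gamma)\beta$. In case (a) take $r=K=1$, and in case (c) take $k=1$.

A *gadget* is a pair $g=(y,h)$, where $y\in Y$ and $h$ maps each element of $\Sigma$ to an $r$-element subset of $\{1,\dots,K\}$. Let $n_g$ be the number of gadgets. Replacing every vertex of $X$ by the same number of copies preserves biregularity and the largest satisfiable fraction of edges. With a constant number of copies, we may assume
$$Kn_g\le\gamma|X|.$$
Let $\Gamma(y)$ be the set of neighbors of $y$, and let $D=|\Gamma(y)|$.

*Construction.* All knapsacks have capacity $k$. Gadget $(y,h)$ has *blocks* $a=1,\dots,K$. Each block has one *fine item* of weight $D^{-|\Sigma|}$ for every map $\phi:\Sigma\to\Gamma(y)$. Thus a block weighs 1.

There is a *cover knapsack* for every $(x,\ell)\in X\times\Lambda$. The fine item $(y,h,a,\phi)$ is admissible to it if $x\in\Gamma(y)$ and the label $\sigma=f_{xy}(\ell)$ satisfies
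$$a\in h(\sigma)\quad\text{and}\quad\phi(\sigma)=x.$$
Vertex $x$ is adjacent to a $D/|X|$ fraction of $Y$. The total weight admissible to $(x,\ell)$ is therefore $(n_gD/|X|)(r/D)\le1$.

The rest of each gadget depends on the case.

(a) Nothing is added. Here $T=n_g$.

(b) Each block gets a *home knapsack*. It admits the fine items of the block and $k-1$ private items of weight 1. The gadget also gets $r$ *blockers* of weight 1, admissible exactly to its $K$ home knapsacks. Here $T=(kK+r)n_g$.

(c) Block $a$ gets color $a$. The gadget gets $K-r$ home knapsacks with color limit 1, which admit all its fine items. Cover knapsacks have color limit $K$. Here $T=Kn_g$.

Set $C=k(1+\gamma)|X|$. The construction has polynomial size.

A cover knapsack can hold everything admissible to it. Hence, even after deletions, some optimal assignment puts into cover knapsacks all items admissible to one. What remains separates into gadgets of constant size. This proves the last sentence of the theorem.

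*Completeness.* Suppose that $(\ell_x),(\sigma_y)$ satisfy all edges. Use the cover knapsacks $(x,\ell_x)$ and all home knapsacks. Their total capacity is at most $k(|X|+Kn_g)\le C$.

In gadget $(y,h)$, the $r$ blocks in $h(\sigma_y)$ go to cover knapsacks: item $\phi$ goes to the knapsack of $x=\phi(\sigma_y)$. The other blocks and the private items go to home knapsacks. In case (b), the blockers occupy the $r$ vacated places. All items are assigned.

*Soundness.* Suppose that no labeling satisfies more than an $s$ fraction of the edges. Take an assignment of utilized capacity at most $\beta C$. Let $L_x$ be the set of labels $\ell$ for which $(x,\ell)$ is used. All expectations below are uniform averages. We have $\mathbb E_x|L_x|\le\beta'$.

Let $u(g,a)$ be the weight of those fine items in block $a$ of gadget $g$ that are admissible to no used cover knapsack.

**Claim 1:** The unassigned weight in gadget $g$ is at least $r\min_au(g,a)$.

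*Proof of Claim 1:* Case (a) is immediate. In case (c), at least $r$ colors appear in no home knapsack of $g$.

In case (b), an unassigned blocker loses weight $1\ge\min_a u(g,a)$. Suppose that the home knapsack of block $a$ holds $b\ge1$ blockers. It has room $k-b$ left for items of weight $k-1+u(g,a)$ that have no other used knapsack. The loss among these is at least $b-1+u(g,a)\ge b\,u(g,a)$. Summing these losses proves the claim.

For $y\in Y$ and $\sigma\in\Sigma$, let $\theta_{y\sigma}$ be the fraction of $x\in\Gamma(y)$ with $\sigma\in f_{xy}(L_x)$. The values of a uniformly random $\phi$ are independent, so
$$u((y,h),a)=\prod_{\sigma:\,a\in h(\sigma)}(1-\theta_{y\sigma}).\tag{1}$$
Put $t_y=\sum_\sigma\theta_{y\sigma}$ and $q_y=(\sum_\sigma\theta_{y\sigma}^2)^{1/2}$. Biregularity gives $\mathbb E_yt_y\le\beta'$.

**Claim 2:** $\mathbb E_yq_y\le(\beta'^3s)^{1/4}$.

*Proof of Claim 2:* Let $\mu_y=\max_\sigma\theta_{y\sigma}$, and label $y$ with a maximizer $\sigma_y$. Call an edge $xy$ *good* if $\sigma_y\in f_{xy}(L_x)$. The fraction of good edges is $\mathbb E_y\mu_y$.

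Label each $x$ with a random element of $L_x$, or arbitrarily if $L_x$ is empty. A good edge is satisfied with probability at least $1/|L_x|$. Hence $|E|^{-1}\sum_{xy\text{ good}}1/|L_x|\le s$. By the Cauchy–Schwarz inequality,
$$(\mathbb E_y\mu_y)^2\le s\,\mathbb E_x|L_x|\le s\beta'.$$
Since $q_y^2\le\mu_yt_y$, a second application gives $\mathbb E_yq_y\le(\mathbb E_y\mu_y\cdot\mathbb E_yt_y)^{1/2}\le(\beta'^3s)^{1/4}$.

**Claim 3:** For every $y$, $\ \mathbb E_h\min_au((y,h),a)\ge e^{-\delta t_y}-(\sqrt K+1)q_y$.

*Proof of Claim 3:* Let $Z_a=\sum_{\sigma:\,a\in h(\sigma)}\theta_{y\sigma}$. For $\theta\in[0,1]$ we have $0\le e^{-\theta}-(1-\theta)\le\theta^2$. Replacing the factors in (1) one at a time gives
$$u((y,h),a)\ \ge\ e^{-Z_a}-\min\{1,q_y^2\}\ \ge\ e^{-Z_a}-q_y.$$
For random $h$, the sets $h(\sigma)$ are independent. So $Z_a$ has mean $\delta t_y$ and variance at most $q_y^2$. It follows that
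$$\mathbb E_h\max_a|Z_a-\delta t_y|\le\Bigl(\sum_a\operatorname{Var}Z_a\Bigr)^{1/2}\le\sqrt K\,q_y.$$
The claim follows because $e^{-z}$ is 1-Lipschitz for $z\ge0$.

By the three claims and Jensen's inequality, the unassigned fraction of $T$ is at least
$$\frac{rn_g}{T}\Bigl(e^{-\delta\beta'}-(\sqrt K+1)(\beta'^3s)^{1/4}\Bigr).\tag{2}$$
The factor $rn_g/T$ equals $1$, $\delta/(k+\delta)$ and $\delta$ in cases (a), (b) and (c), respectively. In case (a) we have $\delta=1$. In the other cases choose $r,K$ with $\delta=1/\beta$. In each case $(rn_g/T)e^{-\delta\beta}=\lambda$. Choosing $\gamma$ and then $s$ small enough makes (2) at least $\lambda-\eta$. □

**Proof of Lemma 2** We use the rounding theorem of [ST93]. Any fractional assignment can be replaced by an integral one of at least the same weight, using only pairs in its support. In doing so, each load increases by at most the largest weight fractionally assigned to that knapsack. Here the increase is at most $c_i/k$, so $v(J)\ge F(J)$ for all $J\subseteq M$.

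Write $B(A)=\bigcup_{i\in A}B_i$. By the max-flow min-cut theorem, $H\cup O$ has a partition into sets $A$ and $Z$ with
$$F(H\cup O)=w(B(A))+\kappa\,c(Z).$$
Also $F(H)\le F(A\cap H)+\kappa\,c(Z\cap H)$. Put $\Delta=w(B(A))-F(A\cap H)$, which is nonnegative. Then
$$F(H\cup O)-F(H)\ \ge\ \Delta+\kappa\,c(Z\setminus H)\ \ge\ \kappa\bigl(\Delta+c(Z\setminus H)\bigr).\tag{3}$$

We now construct an assignment to $H$. By rounding, the knapsacks in $A\cap H$ can hold weight at least $F(A\cap H)$, using only items of $B(A)$.

Next take an assignment of weight at least $T$ to $O$. Its items outside $B(A)$ weigh at least $T-w(B(A))$, and all of them lie in knapsacks of $Z$. At most $c(Z\setminus H)$ of this weight lies outside $H$. Keep the rest in place.

The two parts use disjoint items and disjoint knapsacks, so
$$v(H)\ \ge\ F(A\cap H)+T-w(B(A))-c(Z\setminus H)\ =\ T-\Delta-c(Z\setminus H).$$
Together with (3), this proves the lemma. □

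**Proof of Theorem 3** Step (5) enforces the capacity bound. Suppose that $v(O)\ge T$ and $c(O)\le C$. No member of $O$ is discarded. By submodularity, the best ratio in step (3) is at least
$$\frac{F(H\cup O)-F(H)}{C}.\tag{4}$$

If the loop ends at step (2), then $F(H)\ge(1-\epsilon)T$ or $O\subseteq H$. If it ends at step (4), then (4) gives $F(H\cup O)-F(H)<\kappa\epsilon T$, and Lemma 2 applies. In all cases $v(H)\ge(1-\epsilon)T$.

It remains to show that $c(H)\le\beta C$. Scaling an assignment by $\kappa$ shows that $F(O)\ge\kappa T$. Hence a knapsack added when $F(H)=f$ has ratio at least $\max\{\kappa T-f,\ \kappa\epsilon T\}/C$. This bound is nonincreasing in $f$. Before the last addition, $F(H)<(1-\epsilon)T$. So all additions except the last have total capacity at most
$$\int_0^{(1-\epsilon)T}\frac{C\,df}{\max\{\kappa T-f,\ \kappa\epsilon T\}}
=C\Bigl(\ln\frac1\epsilon+\frac{(1-\kappa)(1-\epsilon)}{\kappa\epsilon}\Bigr).$$
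The last addition has capacity at most $C$, and $(1-\kappa)/\kappa=1/(k-1)$. □

**Proof of Lemma 4** Put each item with $\pi_j>0$ into a knapsack attaining $\pi_j$. This is an assignment by downward closure, and its profit is $\sum_j\pi_j$.

The restriction of $x^*$ to $R$ is feasible for the residual instance. So the given solution has residual profit at least $\rho\sum_{i\in R}\sum_j(p_{ij}-\pi_j)^+x^*_{ij}$. Move each item with positive residual profit in that solution to its reserved knapsack. Each move gains exactly the residual profit. □

The proofs of Lemma 5 and Theorem 7 use the following form of the ellipsoid method [GLS88, Chapter 6]. Suppose that an oracle, given a rational point of $\mathbb R^d$, either halts the computation or returns a violated linear inequality of encoding length at most $L$. Then after a number of calls and steps polynomial in $d$ and $L$, either the oracle has halted or the returned inequalities form an infeasible system.

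**Proof of Lemma 5** Ignore the items with $\{j\}\notin\mathcal F_i$, setting $q_j=0$ for them. Run the ellipsoid method on
$$q\ge0,\qquad q\cdot z\ge\frac1{1-\xi},\qquad q(S)\le1\quad(S\in\mathcal F_i).$$
The oracle checks the first two conditions and the singletons directly. It then uses the PTAS to find a set $S$ within a factor $1-\xi/2$ of the maximum of $q(S)$. If $q(S)>1$, it returns that constraint. Otherwise it halts.

If it halts, then $q'=(1-\xi/2)q$ satisfies $q'(S)\le1$ for all $S\in\mathcal F_i$, and
$$q'\cdot z\ge\frac{1-\xi/2}{1-\xi}>1+\frac\xi2.$$
Rounding the entries down to multiples of $\xi/(2n)$ lowers $q'\cdot z$ by at most $\xi/2$. This gives (i).

Otherwise we have a polynomial family $\mathcal S\subseteq\mathcal F_i$ with
$$\max\{q\cdot z:\ q\ge0,\ q(S)\le1\text{ for }S\in\mathcal S\}<\frac1{1-\xi}.$$
Solving the dual LP gives $\lambda_S\ge0$ with $\sum_{S\ni j}\lambda_S\ge z_j$ and $\sum_S\lambda_S<1/(1-\xi)$. Give $S$ probability $(1-\xi)\lambda_S$, and give the remaining probability to $\emptyset$.

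For each $j$ in turn, delete $j$ from sets until its probability is exactly $(1-\xi)z_j$. This splits at most one set per item into two, and gives (ii). □

**Proof of Lemma 6** Let $R=\{i:\beta y_i\ge1\}$. This set contains $G$. Independently for each $i\notin R$, *open* $i$ with probability $z_i=\beta y_i$. If $i$ is open, draw $S_i$ from its distribution, and otherwise let $S_i=\emptyset$. We have
$$c(R)+\sum_{i\notin R}c_iz_i\ \le\ \beta\sum_ic_iy_i\ \le\ \beta C.\tag{5}$$

Put $x'=(1-\xi)x$ and $d_{ij}=x'_{ij}/y_i$, with $d_{ij}=0$ if $y_i=0$. Every plan has $\Phi(x)\ge\Phi(x')$, so it suffices to bound $\Phi(x')$. For $t\ge0$ define
$$h_j(t)=\sum_{i\in R:\ p_{ij}>t}x'_{ij},\qquad \ell_j(t)=\sum_{i\notin R:\ p_{ij}>t}x'_{ij}.$$
These satisfy $h_j(t)+\ell_j(t)\le1$.

We use the identities $\pi_j=\int_0^\infty\mathbf 1[\pi_j>t]\,dt$ and $(p_{ij}-\pi_j)^+=\int_0^\infty\mathbf 1[\pi_j\le t<p_{ij}]\,dt$. For any opening probabilities $z$, they show that the expectation of $\Phi(x')$ is
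$$W(z)=\sum_j\int_0^\infty\Bigl(1-\bigl(1-\rho h_j(t)\bigr)\prod_{i\notin R:\ p_{ij}>t}(1-z_id_{ij})\Bigr)dt.\tag{6}$$
The integrands are step functions of bounded support, so $W$ can be evaluated exactly in polynomial time.

**Claim 1:** For $z_i=\beta y_i$, we have $W(z)\ge(1-\xi)\,\omega(\rho,\beta)\,T$.

*Proof of Claim 1:* The product in (6) is at most $e^{-\beta\ell_j(t)}$. So the integrand is at least $\psi(\ell_j(t),h_j(t))$, where
$$\psi(\ell,h)=1-(1-\rho h)e^{-\beta\ell}.$$
Fix $\delta\in[0,1]$, and put $a=\beta\delta$ and $b=\rho(1-\delta)$. The function $\tau\mapsto\psi(\tau\delta,\tau(1-\delta))$ has second derivative
$$-e^{-a\tau}\bigl(a^2(1-b\tau)+2ab\bigr)\le0\qquad(0\le\tau\le1).$$
It vanishes at $\tau=0$, and at $\tau=1$ it is at least $\omega(\rho,\beta)$ by definition. Hence $\psi(\ell,h)\ge\omega(\rho,\beta)(\ell+h)$ whenever $\ell,h\ge0$ and $\ell+h\le1$. Finally,
$$\sum_j\int_0^\infty(\ell_j(t)+h_j(t))\,dt=\sum_{i,j}p_{ij}x'_{ij}\ge(1-\xi)T.$$

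**Claim 2:** We can replace $z$ by a 0-1 vector without increasing the left side of (5), while lowering $W$ by at most $\xi T$.

*Proof of Claim 2:* We use pipage rounding [AS04]. By (6), $W$ is multilinear and its mixed second derivatives are nonpositive on the unit cube. Suppose that $z_i$ and $z_{i'}$ are both fractional. Then $W$ is convex on the segment along which only these two vary and $c_iz_i+c_{i'}z_{i'}$ is constant. Moving to the better endpoint makes one of them integral and does not lower $W$.

Repeat until at most one coordinate $z_i$ is fractional, and set it to 0. Since $i\notin G$, formula (6) bounds the loss by $\sum_jp_{ij}d_{ij}\le\xi T$.

Now fix the sets $S_i$ of the open knapsacks one at a time, never lowering the conditional expectation. That expectation is again given by (6), with $d_{ij}=\mathbf 1[j\in S_i]$ for the sets already fixed. The resulting plan costs at most $\beta C$ and has $\Phi(x')\ge(\omega(\rho,\beta)-2\xi)T$.

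For the second plan, take $R=\emptyset$ and $z_i=y_i$ for all $i$. Then $\sum_i c_iz_i\le C$ and $h_j(t)=0$. Claim 1 holds with $1-1/e$ in place of $\omega(\rho,\beta)$, because $1-e^{-\ell}\ge(1-1/e)\ell$ on $[0,1]$. The coordinates in $G$ equal 1 and never change, so Claim 2 and the last step apply as before. □

**Proof of Theorem 7** Every query receives an inequality that it violates. In step (3), this follows from Lemma 6 and the choice of $\xi$.

The encoding lengths of these inequalities are polynomial in the input, independently of the query. In step (2), the entries of $q$ lie on a fixed grid. In step (3), each $\pi_j$ is zero or an input profit. So each run ends in polynomial time with an infeasible system. There are polynomially many sets $G$, and all listed plans cost at most $\beta C$.

Suppose that $(T,C)$ is feasible, and take an assignment that shows this. If more than $1/\xi$ of its knapsacks have profit above $\xi T$, keep $1/\xi$ of them and empty all other knapsacks. The profit remains at least $T$. Let $(x^*,y^*)$ be the 0-1 vector of the resulting assignment. Let $G$ be its set of knapsacks with profit above $\xi T$, so that $|G|\le1/\xi$.

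Consider the run for this $G$. The point $(x^*,y^*)$ satisfies LP($G$) and every inequality from step (2). The collected system is infeasible, so the point violates an inequality from step (3). That is, some listed plan has $\Phi(x^*)>\alpha T$.

For selection, take $\rho=1$ and output the set of knapsacks of each plan. Apply Lemma 4 with an optimal residual solution, which need not be computed. It shows that $v(H)\ge\Phi(x^*)>\alpha T$ for one of these sets $H$.

Finally, suppose that the instance is an MKAR instance with all capacities at most $\xi T$. Then $G=\emptyset$. Let $P$ be the polytope defined by LP($\emptyset$) and the inequalities from step (2) of that run. It contains $(x^*,y^*)$. At every point of $P$, some plan of the run scores above $\alpha T$.

By LP duality, we can compute a distribution on these plans whose expected score exceeds $\alpha T$ throughout $P$. This holds in particular at $x^*$. So the knapsacks $H$ of a plan drawn from it satisfy $\mathbb E\,v(H)>\alpha T$. □

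**Proof of Corollary 8** The upper bounds are Theorems 3 and 7.

For the lower bounds, note that $v$ is computable on the instances of Theorem 1. An $(\alpha,\beta)$-selection algorithm with $\alpha>1-\lambda$ would therefore distinguish the two cases there, for small enough $\eta$. Hence $\epsilon\ge\lambda$. The three values of $\lambda$ give, respectively,
$$\beta\ge\ln\frac1\epsilon,\qquad\beta\ge\frac1k\Bigl(\frac1{e\epsilon}-1\Bigr),\qquad\beta\ge\frac1{e\epsilon}.$$

Since $\beta\ge1$, the second bound implies $1/(k\epsilon)\le2e\beta$. With the first bound, this gives $\beta=\Omega(1+\ln(1/\epsilon)+1/(k\epsilon))$. Theorem 3 matches it for $k\ge2$, and Theorem 7 matches it for $k=1$. □

**Proof of Theorem 9** Given $C$, run Reserve and Cut. Each residual instance belongs to the class. Solve it with the $\rho$-approximation, apply Lemma 4, and keep the best assignment. Its cost is at most $\beta C$. Say that $C$ *succeeds* if its profit is at least $\alpha T$. By Theorem 7, $C$ succeeds whenever it is at least the optimal cost $C^*$.

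Measure costs in units that make them integers. Since $T>0$, the budget 0 is below $C^*$, and the budget $c(M)$ succeeds. Binary search finds a successful integer $C$ such that $C-1$ is zero or fails. Then $C-1<C^*$, so $C\le C^*$. The assignment found for $C$ has the required ratios. □

**Proof of Corollary 10** For (i), let $\beta=\max\{1,\alpha/(1-\alpha)\}$. For $\delta\in[0,1]$,
$$1-\rho+\rho\delta\ \le\ 1-\alpha+\alpha\delta\ \le\ (1-\alpha)(1+\beta\delta)\ \le\ (1-\alpha)e^{\beta\delta}.$$
The first inequality is strict for $\delta<1$, and the last is strict for $\delta>0$. By compactness $\omega(\rho,\beta)>\alpha$, and Theorem 9 applies.

Part (ii) follows from Theorem 9 because $\omega(\rho,\beta)$ tends to $1-1/(e\beta)$ as $\rho\to1$.

For (iii), run the bicriteria algorithm on a geometric sequence of targets with ratio $\alpha/\rho$, from the smallest positive profit to the sum of all profits. Return the best assignment found. If the optimum is positive, one of the targets is attainable and is at least $\rho/\alpha$ times the optimum. □

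**Proof of Theorem 11** Choose $\xi$ with $\alpha<1-1/e-2\xi$. Run Reserve and Cut with the second plan of Lemma 6. If $(T,C)$ is feasible, the proof of Theorem 7 gives a plan with $R=\emptyset$, cost at most $C$, and $\sum_j\pi_j>\alpha T$. Removing duplicate items makes it an assignment of that weight. The search over $C$ is as in Theorem 9. The lower bound is Theorem 1(a) with $\beta=1$. □
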